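\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Lower bounds for estimating the radius of a sphere\\ under large unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider points drawn on a sphere of $\R^d$ with unknown center, radius and density, and observed with additive noise whose coordinates are independent with unknown distributions. We study how the minimax risk for the radius depends on the sample size $n$, on $d$, and on the noise-to-signal ratio per coordinate $\tau$, when $\tau$ exceeds a numerical constant. For large $n$, the relative squared error is at least of order $d\tau^{12}/n$ when $d\geq3$ and $\tau^{16}/n$ when $d=2$, even for analytic densities close to the uniform one. For densities close to uniform and noise with sixteen moments, these orders are attained, whereas a known noise distribution allows $\tau^6/(dn)$. Under the same assumptions, and if $\tau$ is at least a positive power of $d$, we find the order of the risk for every $n$. When $d\geq 3$ it has a plateau: it stays of order $1/d$ while $n$ grows from $d\tau^8$ to $d^2\tau^{12}$.
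\end{abstract}

\section{Introduction}

In this paper, we ask how many observations are needed to find the radius of a sphere when the noise is large and its distribution is unknown. We observe independent copies $Y^{(1)},\ldots,Y^{(n)}$ of
\begin{equation}\label{eq:model}
Y=C+RU+\varepsilon\in\R^d,\qquad d\geq2 .
\end{equation}
The direction $U$ has a density $f$, the exploration density, with respect to the uniform probability $\omega$ on the unit sphere. The noise $\varepsilon$ is independent of $U$ and has independent coordinates. The center $C$, the radius $R$, the density $f$ and the distribution $\mathbb Q$ of the noise are all unknown.

This model is due to Capitao-Miniconi and Gassiat \cite{CG}, who build on the identifiability theorem of \cite{GLL}. For noise with finite variance, their Theorem 3 bounds the squared error of an estimator of $R$ by a constant times $n^{-1+\delta}$, for any $\delta>0$ and in any dimension. For the density on a circle, they obtain the rate found by Goldenshluger \cite{Go} for known noise. Their simulations also lead them to conjecture that knowing $f$ does not change the rate for $R$. The approach has since been applied to general supports \cite{CGL1} and to repeated measurements \cite{CGL2}.

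These results suggest that little is lost by not knowing the noise. However, their constants depend in an unspecified way on the dimension and on the noise, and we know of no lower bound for the radius in this model. For \emph{known} Gaussian noise of large variance $\sigma^2$, a sample size of order $\sigma^6$ has been found in multi-reference alignment \cite{PWBRS} and in the recovery of piecewise linear curves \cite{LK}, because three moments are needed to identify the signal.

We show that the loss is large, and we compute it. Let $r$ be the order of magnitude of the radius, $\sigma$ that of a coordinate of the noise, and
$$
\tau=\sigma\sqrt d/r .
$$
We assume that $\tau$ exceeds a numerical constant, and we use the loss $(\widehat R-R)^2/r^2$. The lower bounds hold for analytic densities in any fixed neighborhood of the uniform density. The matching upper bounds assume that $\|f-1\|_{L^2(\omega)}$ is below a numerical constant and that the noise has sixteen moments.
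\begin{itemize}
\item When $d\geq3$, the minimax risk is of order $d\tau^{12}/n$ for large $n$. If moreover $\tau\geq d^\alpha$ for a fixed $\alpha>0$, then for every $n$ it is of order
$$
\Big(1\wedge\frac{\tau^8}{n}\Big)+\Big(\frac1d\wedge\frac{d\tau^{12}}{n}\Big),
$$
see Theorems \ref{th:low} and \ref{th:up} and Corollary \ref{cor}. For example, when $r=\sigma=1$ and $d$ is large, $d^8$ observations give the same order of accuracy as $d^5$ observations.
\item The circle is harder. When $d=2$, the risk is of order $1\wedge(\tau^{16}/n)$, see Theorems \ref{th:low2} and \ref{th:up2}. The reason is that two noisy circles with different radii can share all their moments up to order seven.
\item If the noise distribution is known, the risk is at most of order $\tau^6/(dn)$ for large $n$. If instead $f$ is known to be uniform, it is of order $1\wedge(\tau^8/n)$, see Proposition \ref{prop:known}. Thus, for $d\geq3$ and large $n$, not knowing the noise multiplies the risk by at least a constant times $d^2\tau^6$.
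\end{itemize}

The lower bounds use the classical method of matching moments, see \cite{LNS,WY,PWBRS}. For $d\geq3$, matching five moments accounts for the factor $\tau^{12}$ but not for the factor $d$. That factor comes from an explicit Gaussian scale mixture which, used as noise, imitates a change of radius simultaneously at higher orders. The upper bounds use cumulants involving several coordinates, which the noise does not affect. This idea goes back to Geary \cite{Ge}.

Section \ref{sec:low} gives the setting and the lower bounds, and Section \ref{sec:up} the estimators that match them. Section \ref{sec:known} treats known noise and known density. Section \ref{sec:disc} lists what remains open. Lemmas and propositions are proved in Section \ref{sec:proofs}, and the classical facts (I)--(VI) that we use are stated in Section \ref{sec:facts}. No proof relies on the results of \cite{CG,GLL}.

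\section{Lower bounds}\label{sec:low}

\subsection{Preliminaries: setting and comparison of distributions}

Subscripts of vectors denote coordinates, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_p$ is an $L^p$ norm. The letters $A$ and $c$ denote positive numerical constants, which may change from line to line. In particular, they do not depend on $n$, $d$ or $\tau$.

Let $\cQ(\sigma)$ be the set of distributions with independent centered coordinates such that $\|\varepsilon_j\|_{16}\leq3\sigma$ for all $j$. This bound holds whenever the density of $\varepsilon_j$ is at most twice that of $\mathcal N(0,\sigma^2)$. Write $f=\sum_{l\geq0}f_l$ for the expansion in spherical harmonics, and define two classes of probability densities:
$$
\cB(\eta)=\{f:\|f-1\|_2\leq\eta\},\qquad
\cS(\eta)=\Big\{f:\|f-1\|_\infty\leq\eta,\ \sum_{l\geq1}4^l\|f_l\|_2^2\leq\eta^2\Big\}.
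$$
The class $\cS(\eta)$ is a compact subset of $\cB(\eta)$ made of analytic functions. When $d=2$, each Sobolev class of \cite{CG} contains $\cS(\eta)$ for small $\eta$. The minimax risk over a class $\mathcal F$ is
$$
\cR_n(\mathcal F)=\inf_{\widehat R}\ \sup\Big\{\frac{\E(\widehat R-R)^2}{r^2}:\ C\in\R^d,\ R\in[r/2,2r],\ f\in\mathcal F,\ \mathbb Q\in\cQ(\sigma)\Big\}.
$$
By scaling, we may and do assume that
$$
r=\sqrt d,\qquad\sigma=\tau,\qquad R^2=dv\quad\text{with } v\in[1/4,4].
$$
The loss is then equivalent to $(\widehat v-v)^2$. If two distributions $P,P'$ of the model, with parameters $v,v'$, satisfy $\chi^2(P',P)\leq1/n$, then the divergence between their $n$-fold products is at most $e-1$, and the two-point method \cite[Theorem 2.2]{Ts} gives
\begin{equation}\label{eq:lecam}
\cR_n(\mathcal F)\geq c\,(v-v')^2 .
\end{equation}

We compare distributions through power series. Polynomials in $t\in\R^d$ are given the Fischer norm $\|\sum c_\alpha t^\alpha\|^2=\sum\alpha!\,c_\alpha^2$. For a power series $F$, let $F_k$ be its homogeneous part of degree $k$, and let $\Pi F_k$ be the orthogonal projection of $F_k$ on the space $\cH_k$ of homogeneous harmonic polynomials of degree $k$. We identify a spherical harmonic with the corresponding element of $\cH_k$. We write
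$$
F=\cO(\epsilon)\quad\text{if}\quad\|F_k\|\leq A^{k+1}\epsilon\ \text{ for all }k\geq0 .
$$
By (I), the product of an $\cO(\epsilon)$ and an $\cO(\epsilon')$ is an $\cO(\epsilon\epsilon')$. For $f\in L^2(\omega)$, set
$$
F_{v,f}(t)=e^{-|t|^2/2}\int e^{\sqrt{dv}\,t\cdot u}f(u)\,d\omega(u),\qquad
\cL_v=\Delta+2\,t\cdot\nabla+|t|^2+d(1-v),
$$
and let $\pi_l=d(d+2)\cdots(d+2l-2)$, with $\pi_0=1$.

\begin{lemma}\label{lem:series}
We have $\cL_vF_{v,f}=0$ and
\begin{equation}\label{eq:harm}
\Pi(F_{v,f})_l=\frac{(dv)^{l/2}}{\pi_l}f_l,\qquad \|\Pi(F_{v,f})_l\|^2=\frac{(dv)^l}{\pi_l}\|f_l\|_2^2 .
\end{equation}
If $|v-1|\leq d^{-1/2}$, then for every power series $F$ and every $k\geq0$,
\begin{equation}\label{eq:apriori}
\|F_k\|\leq3^k\Big(\sum_{l\leq k}\|\Pi F_l\|+\frac1{\sqrt d}\sum_{i\leq k-2}\|(\cL_vF)_i\|\Big),
\end{equation}
and in particular $F_{v,f}=\cO(\|f\|_2)$.
\end{lemma}

Bounding a $\chi^2$ divergence by Hermite coefficients is standard. The usual bound \cite[Lemma 9]{WY} contains a factor that is exponential in the variance of the signal, and here this variance grows with $d$. We avoid that factor by reverse hypercontractivity. Below, $\xi$ is a standard Gaussian vector independent of everything else.

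\begin{lemma}\label{lem:chi}
Let $X$ be a bounded random vector with Laplace transform $e^{|t|^2/2}F(t)$, and let $P$ be the distribution of $X+\tau\xi$. Let $P'$ be a distribution with Laplace transform $e^{(1+\tau^2)|t|^2/2}G(t)$, where $G$ is entire. Assume that $\|F_k\|\vee\|G_k\|\leq\Lambda^k$ for all $k$, with $\Lambda\geq1$, and that $\tau\geq5\Lambda$. Then
$$
\chi^2(P',P)\leq2\Big(\sum_{k\geq1}(2/\tau)^k\|G_k-F_k\|\Big)^2 .
$$
\end{lemma}

\subsection{Spheres in dimension at least three}

\begin{theorem}\label{th:low}
There are numerical constants $c,A,\tau_0$ such that for all $d\geq3$, $\tau\geq\tau_0$, $\eta\in(0,1]$ and $n\geq1$,
$$
\cR_n(\cS(\eta))\geq c\left[\Big(1\wedge\frac{\tau^8}{n}\Big)+\Big(\frac{\eta^2}{d^{\,1+A/\log\tau}}\wedge\frac{d\tau^{12}}{n}\Big)\right].
$$
The bound still holds if the center is known and the coordinates of the noise are known to be identically distributed Gaussian scale mixtures.
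\end{theorem}

\begin{proof}
We take $C=0$ and prove the two terms separately. Let $F^0=F_{1,1}$ be the series of the uniform distribution on the sphere of radius $\sqrt d$. It is radial, say $F^0=\varphi(|t|^2)$, and $F^0=\cO(1)$. This distribution has identity covariance, so $\varphi'(0)=0$.

\medskip\noindent\emph{Step 1: the first term.} Let $\delta\in(0,1]$ and $f=1$. Under $P$, take $v=1$ and noise $\mathcal N(0,\tau^2I)$. Under $P'$, take $v=1+\delta$ and noise $\mathcal N(0,(\tau^2-\delta)I)$. Lemma \ref{lem:chi} applies with $F=F^0$ and $G(t)=F^0(\sqrt{1+\delta}\,t)$. The series $G-F$ is $\cO(\delta)$ and starts in degree $4$, so $\chi^2(P',P)\leq A\delta^2\tau^{-8}$. By \eqref{eq:lecam},
\begin{equation}\label{eq:unif}
\cR_n(\{1\})\geq c\,\big(1\wedge(\tau^8/n)\big).
\end{equation}
This step is also valid when $d=2$.

\medskip\noindent\emph{Step 2: a noise that imitates a change of radius.} Let now $0<\delta\leq1/(2\sqrt d)$ and $v=1-\delta$. Let $T_1,\ldots,T_d$ be independent with distribution $\mathrm{Beta}(\delta/4,\,1/2-\delta/4)$, and set
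$$
\varepsilon_j=\sqrt{\tau^2-2T_j}\;\xi_j,\qquad w(s)=\E e^{-T_1s^2},\qquad W(t)=\prod_{j=1}^dw(t_j).
$$
This noise belongs to $\cQ(\tau)$ and has Laplace transform $e^{\tau^2|t|^2/2}W(t)$. Let $P'$ be its convolution with the uniform distribution on the sphere of radius $\sqrt d$. In the notation of Lemma \ref{lem:chi}, $G=F^0W$.

The moments $m_k=\E T_1^k$ satisfy $(4k+2)m_{k+1}=(4k+\delta)m_k$. This is equivalent to
$$
w''(s)+2sw'(s)+\delta w(s)=0,
$$
and it follows that $(\Delta+2\,t\cdot\nabla+d\delta)W=0$. Since $\cL_v=\cL_1+d\delta$ and $\cL_1F^0=0$, the product rule gives
\begin{equation}\label{eq:res}
\cL_vG=2\,\nabla F^0\cdot\nabla W=4\,\varphi'(|t|^2)\;t\cdot\nabla W .
\end{equation}
We bound the two factors. For $k\geq1$ we have $m_k\leq m_1=\delta/2$, so
$$
\sum_{k\geq0}4^{-k}\|W_k\|^2=\Big(\sum_{k\geq0}16^{-k}\binom{2k}{k}m_k^2\Big)^d\leq\Big(1+\frac{\delta^2}{12}\Big)^d\leq1+d\delta^2 .
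$$
Hence $W-1$, $t\cdot\nabla W$ and $G-F^0$ are $\cO(\delta\sqrt d)$, and $G=\cO(1)$. Next, $2|t|^2\varphi'(|t|^2)=t\cdot\nabla F^0=\cO(1)$. By (II), multiplication by $|t|^2$ multiplies norms by at least $\sqrt d$, so $\varphi'(|t|^2)=\cO(d^{-1/2})$. Both factors in \eqref{eq:res} start in degree $2$. Therefore
\begin{equation}\label{eq:res2}
\cL_vG=\cO(\delta),\qquad(\cL_vG)_i=0\ \text{ for }i\leq3 .
\end{equation}
In words, $G$ nearly satisfies the equation of a distribution on the smaller sphere of radius $\sqrt{dv}$.

\medskip\noindent\emph{Step 3: a density on the smaller sphere.} Let $N=5+\lceil2\log d/\log\tau\rceil$. Taking $\tau_0\geq e^2$, we have $N\leq3d$, and so $(dv)^l/\pi_l\geq16^{-l}$ for $l\leq N$. For $1\leq l\leq N$, define the spherical harmonic $g_l=\pi_l(dv)^{-l/2}\Pi G_l$. As $\Pi F^0_l=0$,
$$
\|g_l\|_2\leq4^l\|(G-F^0)_l\|\leq A^l\delta\sqrt d .
$$
Let $g=\sum_{l=1}^N2^lg_l$. By (III), on polynomials of degree at most $N$, the linear form $Q\mapsto\int Qg\,d\omega$ is bounded by $3^{N+1}\|g\|_2\|Q\|_1$. The Hahn--Banach theorem extends it to $L^1(\omega)$. This gives a function $h$ which has the same components as $g$ in degrees $0,\ldots,N$, and such that
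$$
\|h\|_\infty\leq A_0^N\delta\sqrt d
$$
for a numerical constant $A_0\geq2$. Set $f=1+\sum_{l\geq1}2^{-l}h_l$. Then $f-1$ is the Poisson integral of $h$ at radius $1/2$, so $\|f-1\|_\infty\leq\|h\|_\infty$. Also $\sum_{l\geq1}4^l\|f_l\|_2^2=\|h\|_2^2$. Thus $f\in\cS(\eta)$ as soon as
\begin{equation}\label{eq:delta}
\delta\leq\eta A_0^{-N}d^{-1/2}.
\end{equation}
Let $P$ be the distribution of the model with radius $\sqrt{dv}$, density $f$ and noise $\mathcal N(0,\tau^2I)$.

\medskip\noindent\emph{Step 4: comparison.} Let $D=G-F_{v,f}$. By \eqref{eq:harm}, $\Pi D_l=0$ for $l\leq N$. For $l>N$ we have $\|f_l\|_2\leq A_0^l\delta\sqrt d$, hence $\|\Pi D_l\|\leq A^l\delta\sqrt d$. Moreover $\cL_vD=\cL_vG$. So \eqref{eq:apriori} and \eqref{eq:res2} give, for a numerical constant $A_1$,
$$
D_k=0\quad(k\leq5),\qquad\|D_k\|\leq A_1^k\frac{\delta}{\sqrt d}\quad(6\leq k\leq N),\qquad\|D_k\|\leq A_1^k\delta\sqrt d\quad(k>N).
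$$
For $k>N$, the choice of $N$ ensures that $d\leq\tau^{(k-6)/2}$. If $\tau_0\geq16A_1^2$, we obtain
$$
\sum_k(2/\tau)^k\|D_k\|\leq\frac{\delta}{\sqrt d\,\tau^6}\sum_{k\geq6}(2A_1)^k\tau^{-(k-6)/2}\leq\frac{A\delta}{\sqrt d\,\tau^6}.
$$
Since $F_{v,f}$ and $G$ are $\cO(1)$, Lemma \ref{lem:chi} yields $\chi^2(P',P)\leq A\delta^2/(d\tau^{12})$. We apply \eqref{eq:lecam} with the largest $\delta$ satisfying \eqref{eq:delta} and $\delta\leq c\tau^6\sqrt{d/n}$. The second term of the theorem follows, because $A_0^N\leq A_0^6\,d^{\,2\log A_0/\log\tau}$.
\end{proof}

\subsection{Circles}

\begin{theorem}\label{th:low2}
Let $d=2$. There is a numerical constant $\tau_0$, and for each $\eta\in(0,1]$ a constant $c_\eta>0$, such that for all $\tau\geq\tau_0$ and $n\geq1$,
$$
\cR_n(\cS(\eta))\geq c_\eta\Big(1\wedge\frac{\tau^{16}}{n}\Big).
$$
\end{theorem}

Write $t=(x,y)$, and let $K_{v,f}=|t|^2/2+\log F_{v,f}$ be the cumulant series of $RU$. The theorem rests on the following example, constructed in Section \ref{sec:seven}.

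\begin{proposition}\label{prop:seven}
Let $d=2$ and $\eta\in(0,1]$. There are $\delta_0,c_0>0$, depending on $\eta$, with the following property. For each $\delta\in(0,\delta_0]$, there are densities $f,f'\in\cS(\eta)$, a number $v'$, and polynomials $g_1,g_2$ of degree at most $7$ without constant term, such that
$$
K_{v',f'}(x,y)=K_{1,f}(x,y)+\delta g_1(x)+\delta g_2(y)\quad\text{up to degree }7 .
$$
Moreover $c_0\delta\leq|v'-1|\leq A\delta$, $\|f'-f\|_\infty\leq A\delta$, $g_2'(0)=0$, and the coefficients of $g_1,g_2$ are bounded by $A$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:low2}]
We absorb $\delta g_1$ and $\delta g_2$ in the center and in the noise. Let $\gamma_1=\mathcal N(0,1)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Fix bounded functions $\psi_0,\ldots,\psi_7$ such that $\int\psi_i\mathrm{He}_k\,d\gamma_1=k!\,1_{i=k}$ for $i,k\leq7$. Let $u_j=\sum_{i=2}^7c_{ji}\psi_i$, where $c_{ji}$ is the coefficient of $s^i$ in $\exp\{-\delta(g_j(s)-g_j'(0)s)\}$. Then $\|u_j\|_\infty\leq A\delta$, which is at most $1$ after decreasing $\delta_0$.

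Let $\zeta_1,\zeta_2$ be independent with distributions $(1+u_j)\gamma_1$. The variable $\zeta_j$ is centered. Its Laplace transform is $e^{s^2/2}w_j(s)$, where $w_j(s)=1+\sum_k(s^k/k!)\int u_j\mathrm{He}_k\,d\gamma_1$. So $w_j$ agrees with the above exponential up to degree $7$, and $w_j-1=\cO(\delta)$.

Let $P$ have center $0$, parameters $(1,f)$ and noise $\mathcal N(0,\tau^2I)$. Let $P'$ have center $(-\delta g_1'(0),0)$, parameters $(v',f')$ and noise $\varepsilon_j=\zeta_j+\sqrt{\tau^2-1}\,\xi_j$, which belongs to $\cQ(\tau)$. In Lemma \ref{lem:chi},
$$
F=F_{1,f},\qquad G=F_{v',f'}\,e^{-\delta g_1'(0)x}\,w_1(x)\,w_2(y).
$$
These series agree up to degree $7$. The moments of order $k$ of $RU$ under the two sets of parameters differ by at most $A^k\delta$, and $e^{-|t|^2/2}=\cO(1)$ because $d=2$. Hence $F_{v',f'}-F_{1,f}=\cO(\delta)$, and so $G-F=\cO(\delta)$. This gives $\chi^2(P',P)\leq A\delta^2\tau^{-16}$. We conclude by \eqref{eq:lecam} with $\delta=\delta_0\wedge(c\tau^8/\sqrt n)$.
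\end{proof}

\section{Estimators attaining the lower bounds}\label{sec:up}

In this section $\tau\geq1$, $\mathbb Q\in\cQ(\tau)$ and $f\in\cB(\eta)$. The constants $A$ are numerical when $\eta\leq1$, and may depend on $\eta$ when $\eta>1$. The estimators may use $r$ and $\sigma$.

\subsection{Estimating equations}

Let $X=RU$, with mean $m$, covariance $\Sigma$ and cumulants $\kappa_{i_1\ldots i_p}$. A cumulant is \emph{mixed} if its indices are not all equal. The mixed cumulants of $X$ and $Y$ coincide. Let $s_j=\Var Y_j$, $a_j^\star=\E\varepsilon_j^2$ and $b_j^\star=\E\varepsilon_j^3$. Then
\begin{equation}\label{eq:radius}
dv=\sum_j(s_j-a_j^\star)+|\E Y-C|^2,
\end{equation}
so it is enough to estimate $C$ and $a^\star$. Write $\kappa(V_1,\ldots,V_q)$ for a joint cumulant. Define $S=\sum_{j\neq k}\kappa_{jjkk}$ and, for $z,a,b\in\R^d$,
\begin{align*}
\Gamma^0_j(z,a)&=\kappa(|Y-z|^2,Y_j)-2a_j(\E Y_j-z_j),\\
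\Gamma^1_j(z,a,b)&=\sum_{k:k\neq j}\big\{\kappa(|Y-z|^2,Y_j,Y_k,Y_k)-2(a_j+2a_k)\kappa_{jkk}-2b_k\kappa_{jk}\big\},\\
\Gamma^2_j(z,a,b)&=\sum_{k:k\neq j}\big\{\kappa(|Y-z|^2,Y_j,Y_j,Y_k,Y_k)-4(a_j+a_k)\kappa_{jjkk}-2b_j\kappa_{jkk}-2b_k\kappa_{jjk}\big\}.
\end{align*}
These quantities depend only on the distribution of $Y$. Set $\Gamma=(\Gamma^1,\Gamma^2)$ and $(\dot z,\dot a,\dot b)=(z-C,a-a^\star,b-b^\star)$. Let $\circ$ be the coordinatewise product, $\mathbf 1=(1,\ldots,1)^\top$, and
$$
J=\frac4{d+2}\begin{pmatrix}(d-1)I&0\\0&2(d-2)I+2\,\mathbf 1\mathbf 1^\top\end{pmatrix}.
$$
The eigenvalues of $J$ are at least $8/5$ when $d\geq3$, but $J$ is singular when $d=2$.

\begin{lemma}\label{lem:eq}
We have $|m|+|\Sigma-vI|\leq A\eta$ and $\big|S+\frac{2d(d-1)}{d+2}v^2\big|\leq A\eta\sqrt d$. Moreover, there is a $2d\times3d$ matrix $M$ with $|M|\leq A\eta$ such that for all $z,a,b$,
\begin{align}
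\Gamma^0(z,a)&=b^\star-2\Sigma\dot z-2\,m\circ\dot a+2\,\dot a\circ\dot z,\label{eq:G0}\\
\Gamma(z,a,b)&=v^2J(\dot z,\dot a)+M(\dot z,\dot a,\dot b).\label{eq:G}
\end{align}
\end{lemma}

Given $n\geq5$ observations, we estimate $\E Y$ by the sample mean $\overline Y$. We estimate each cumulant above by averaging the unbiased estimator (V) over disjoint blocks of five observations. This defines unbiased estimators $\widehat s$, $\widehat S$, $\widehat\Gamma^0$ and $\widehat\Gamma$. We measure the size of a random vector by
$$
\|V\|_w=\sup_{|u|=1}\|u\cdot V\|_2 .
$$
For $V\in\R^d$ we have $\E|V|^2\leq d\|V\|_w^2$. If $V,V'\in\R^d$ are independent, conditioning on $V'$ shows that
\begin{equation}\label{eq:had}
\|V\circ V'\|_w\leq\|V\|_w\|V'\|_w,\qquad\|V\cdot V'\|_2\leq\sqrt d\,\|V\|_w\|V'\|_w .
\end{equation}

\begin{lemma}\label{lem:var}
We have $\Var\widehat S\leq Ad^2\tau^8/n$ and $\|\overline Y-\E Y\|_w+\|\widehat s-s\|_w\leq A\tau^2/\sqrt n$. At each fixed $(z,a,b)$,
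$$
\|\widehat\Gamma^0-\Gamma^0\|_w^2+\|\widehat\Gamma-\Gamma\|_w^2\leq\frac{Ad\tau^{12}}{n}\big(d+|\dot z|^2+|\dot a|^2+|\dot b|^2\big).
$$
\end{lemma}

\subsection{The estimator of the radius of a sphere}

\begin{theorem}\label{th:up}
Let $\tau\geq1$ and $n\geq1$.
\begin{enumerate}
\item[(1)] For all $d\geq2$ and $\eta\geq0$, $\cR_n(\cB(\eta))\leq A\big[\big(1\wedge(\tau^8/n)\big)+\eta^2/d\big]$, where $A$ depends only on $\eta\vee1$.
\item[(2)] There are numerical constants $\eta_0>0$ and $A$ such that $\cR_n(\cB(\eta_0))\leq Ad\tau^{12}/n$ for all $d\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
A constant estimator has bounded risk, so we may assume $n\geq5$. Let $\widetilde v>0$ be such that $\widetilde v^2$ is the projection of $-\frac{d+2}{2d(d-1)}\widehat S$ on $[1/16,16]$. By Lemma \ref{lem:eq},
\begin{equation}\label{eq:pilot}
|\widetilde v-v|\leq A\big(\eta/\sqrt d+|\widehat S-S|/d\big),
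\end{equation}
and (1) follows from Lemma \ref{lem:var}.

For (2), let $\eta_0\leq1$ and an integer $n_0\geq d^2\tau^{12}\vee10$ be fixed below, and suppose first that $n\geq5n_0$. Split the sample into five parts of size $\lfloor n/5\rfloor$, and compute $\widetilde v$ from the first one. The event $\Omega=\{|\widehat S-S|\leq\eta_0\sqrt d\}$ fails with probability at most $Ad\tau^8/(\eta_0^2n)$. We condition on the first part and assume that $\Omega$ holds, so that $|\widetilde v-v|\leq A\eta_0/\sqrt d$ by \eqref{eq:pilot}.

We define by induction an estimator of $(C,a^\star)$ of level $l$, which uses $n_l=3^ln_0$ observations. Let $e_l$ be the $\|\cdot\|_w$ norm of its error, and let $\epsilon_l=d\tau^6/\sqrt{n_l}\leq1$. The estimator of level $0$ is $(\overline Y,\widehat s-\widetilde v\mathbf 1)$. Since $\E Y-C=m$ and $s_j-a_j^\star=\Sigma_{jj}$, the two lemmas give $e_0\leq A(\eta_0+\epsilon_0)$.

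To go from level $l$ to level $l+1$, take two independent estimators $(z,a)$ and $(z',a')$ of level $l$. With two further samples of size $\lfloor n_l/2\rfloor$, compute in turn
$$
b=\widehat\Gamma^0(z',a),\qquad(z^+,a^+)=(z,a)-\widetilde v^{-2}J^{-1}\widehat\Gamma(z,a,b).
$$
The estimator of level $l+1$ is $(z^+,a^+)$. Suppose that $e_l\leq1$. Because $z'$ and $a$ are independent, \eqref{eq:G0}, \eqref{eq:had} and Lemma \ref{lem:var} give $\|\dot b\|_w\leq A(e_l+\epsilon_l)$. In particular $\E|\dot b|^2\leq Ad$. By \eqref{eq:G}, the error of $(z^+,a^+)$ equals
$$
(1-v^2/\widetilde v^2)(\dot z,\dot a)-\widetilde v^{-2}J^{-1}M(\dot z,\dot a,\dot b)-\widetilde v^{-2}J^{-1}(\widehat\Gamma-\Gamma)(z,a,b).
$$
We apply Lemma \ref{lem:var} to the last term, conditionally on $(z,a,b)$. We get a numerical constant $A_2\geq1$, independent of $\eta_0$ and $n_0$, such that
$$
e_0\leq A_2(\eta_0+\epsilon_0),\qquad e_{l+1}\leq A_2(\eta_0e_l+\epsilon_l)\quad\text{if }e_l\leq1 .
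$$
Fix $\eta_0=1/(4A_2)$ and $n_0=\lceil(4A_2d\tau^6)^2\rceil$. Then $A_2\epsilon_l\leq3^{-l/2}/4$, and by induction $e_l\leq3^{-l/2}$ for all $l$.

Let $l$ be the largest level with $n_l\leq n/5$, and let $e=3^{-l/2}$, so that $n_0/n\leq e^2\leq15n_0/n$. Compute $(z,a)$ and $(z',a')$ of level $l$ from the second and third parts, $(\overline Y,\widehat s)$ from the fourth, and $\overline Y'$ from the fifth. Following \eqref{eq:radius}, let $\widehat v$ be the projection on $[1/4,4]$ of
$$
\frac1d\Big\{\sum_j(\widehat s_j-a_j)+(\overline Y-z)\cdot(\overline Y'-z')\Big\}.
$$
The $L^2$ error of the sum is at most $A\sqrt d\,e$. The vectors $\overline Y-z$ and $\overline Y'-z'$ are independent, and each is within $Ae$ of $m$ for $\|\cdot\|_w$. By \eqref{eq:had}, their scalar product is within $A(e+\sqrt d\,e^2)$ of $|m|^2$ in $L^2$. Removing the conditioning,
$$
\E(\widehat v-v)^2\leq Ae^2/d+16\,\mathbb P(\Omega^c)\leq Ad\tau^{12}/n .
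$$
Finally, if $n<5n_0$, then $1/d\leq Ad\tau^{12}/n$ and (2) follows from (1).
\end{proof}

Comparing Theorems \ref{th:low} and \ref{th:up} gives the order of the risk as a function of $n$, $d$, $\tau$ and $\eta$.

\begin{corollary}\label{cor}
Let $d\geq3$, $\tau\geq\tau_0$, $\eta\in(0,\eta_0]$ and $\cS(\eta)\subset\mathcal F\subset\cB(\eta)$. If $\tau\geq d^\alpha$ with $\alpha>0$, then for all $n\geq1$,
$$
\cR_n(\mathcal F)\asymp\Big(1\wedge\frac{\tau^8}{n}\Big)+\Big(\frac{\eta^2}{d}\wedge\frac{d\tau^{12}}{n}\Big),
$$
with constants depending only on $\alpha$. Without the condition $\tau\geq d^\alpha$, the same holds with numerical constants when $n\leq d\tau^8/\eta^2$ and when $n\geq d^{\,2+A/\log\tau}\tau^{12}/\eta^2$.
\end{corollary}

\subsection{The estimator of the radius of a circle}

When $d=2$, every $K=K_{v,f}$ satisfies
\begin{equation}\label{eq:ric}
\Delta K+|\nabla K|^2=2v .
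\end{equation}
For the uniform density and $v=1$, this gives
\begin{equation}\label{eq:K0}
K^0=\frac{|t|^2}2-\frac{|t|^4}{16}+\frac{|t|^6}{72}+\cdots .
\end{equation}

\begin{theorem}\label{th:up2}
Let $d=2$. There are numerical constants $\eta_0>0$ and $A$ such that for all $\tau\geq1$ and $n\geq1$, $\cR_n(\cB(\eta_0))\leq A\big(1\wedge(\tau^{16}/n)\big)$.
\end{theorem}

\begin{proof}
Let $\phi\in\R^{16}$ be the vector of coordinates of $f_1,\ldots,f_8$ in an orthonormal basis. The vector $\Theta(v,\phi)$ of mixed cumulants of order at most $8$ is a smooth function of $(v,\phi)$. We show that its differential at $(v,0)$ is injective. By scaling, we may take $v=1$.

Let $(\dot v,\dot\phi)$ be in the kernel, and let $g$ be the derivative of $K_{v,f}$ in this direction. Up to degree $8$, $g=g_1(x)+g_2(y)$. Write $g_1'=\sum\mu_ix^i$ and $g_2'=\sum\nu_iy^i$. By \eqref{eq:ric}, $\Delta g+2\nabla K^0\cdot\nabla g=2\dot v$. In this identity, the coefficients of $xy^2$, $x^2y$, $x^2y^2$, $x^2$ and $x^4y^2$ give respectively
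$$
\mu_0=0,\qquad\nu_0=0,\qquad\mu_1+\nu_1=0,\qquad3\mu_3+2\mu_1=0,\qquad\frac{\mu_1}6-\frac{\mu_3}4+\frac{\nu_1}{12}=0 .
$$
Hence $\mu_1=\nu_1=0$, and the constant term gives $\dot v=0$. The coefficients of $x^i$ and $y^i$ for $i=1,\ldots,6$ then show, one after the other, that $g$ vanishes up to degree $8$. By \eqref{eq:harm}, $\dot\phi=0$.

The map $\Theta$ is also injective on the compact set $[1/4,4]\times\{0\}$, where $\kappa_{1122}=-v^2/2$. So for small $\eta_0$ it is injective with a Lipschitz inverse on $[1/4,4]\times\{|\phi|\leq\eta_0\}$. For $n\geq8$, averaging (V) over blocks of eight observations gives an unbiased estimator $\widehat\Theta$ with $\E|\widehat\Theta-\Theta|^2\leq A\tau^{16}/n$. A minimizer $(\widehat v,\widehat\phi)$ of the distance between $\Theta(\cdot)$ and $\widehat\Theta$ over this set satisfies $|\widehat v-v|\leq A|\widehat\Theta-\Theta(v,\phi)|$. Since the loss is bounded, the theorem follows.
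\end{proof}

\section{When the noise or the exploration density is known}\label{sec:known}

Let $\cR_n(\mathcal F,\mathbb Q)$ be the minimax risk when the noise is known to have distribution $\mathbb Q$.

\begin{proposition}\label{prop:known}
Let $d\geq2$ and $\tau\geq\tau_0$. Then $\cR_n(\{1\})\asymp1\wedge(\tau^8/n)$, with numerical constants. Moreover, there is a numerical constant $\eta_0>0$ such that for each $\mathbb Q\in\cQ(\sigma)$,
$$
\limsup_{n\to\infty}\ n\,\cR_n(\cB(\eta_0),\mathbb Q)\leq A\tau^6/d .
$$
\end{proposition}

The table gives the order of $n$ times the minimax risk as $n\to\infty$, for $\tau\geq\tau_0$ and small $\eta_0$. The center is unknown in every row.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|l|c|c|}
\hline
Noise distribution&Exploration density&$d=2$&$d\geq3$\\
\hline
known&unknown, in $\cB(\eta_0)$&at most $\tau^6$&at most $\tau^6/d$\\
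unknown, in $\cQ(\sigma)$&known to be uniform&$\tau^8$&$\tau^8$\\
unknown, in $\cQ(\sigma)$&unknown, in $\cB(\eta_0)$&$\tau^{16}$&$d\tau^{12}$\\
\hline
\end{tabular}
\end{center}
The last two rows have the same rate in $n$, in agreement with the conjecture of \cite[Section 5]{CG}. Their risks nevertheless differ by a factor of order $d\tau^4$ when $d\geq3$, and $\tau^8$ when $d=2$.

\section{Discussion}\label{sec:disc}

Theorems \ref{th:low} and \ref{th:low2} limit any improvement of \cite[Theorem 3]{CG}. Take a class of densities containing some $\cS(\eta)$, a class of noises containing $\cQ(\sigma)$, and $\tau\geq\tau_0$. Any risk bound of the form $B/n$ on these classes must have $B\geq c\,d\tau^{12}$ when $d\geq3$, and $B\geq c_\eta\tau^{16}$ when $d=2$.

Three questions remain. First, when $\tau$ is smaller than every power of $d$, our bounds differ by up to a factor $d^{A/\log\tau}$ in the range of $n$ excluded in Corollary \ref{cor}. Second, Theorem \ref{th:up}(2) and Theorem \ref{th:up2} only cover densities close to uniform. We do not know whether other densities require more than six moments, or more than eight in the plane. Third, our lower bounds do not cover small noise, and our upper bounds do not cover noise that only has a finite variance.

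\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:series}}

The function $\Psi=e^{|t|^2/2}F_{v,f}$ satisfies $\Delta\Psi=dv\Psi$, which is the equation $\cL_vF_{v,f}=0$. The series $\Psi-F_{v,f}$ is a multiple of $|t|^2$. So by (II), for $H\in\cH_l$,
$$
\langle H,(F_{v,f})_l\rangle=H(\partial)\Psi(0)=(dv)^{l/2}\int Hf\,d\omega=(dv)^{l/2}\pi_l^{-1}\langle H,f_l\rangle .
$$
This proves \eqref{eq:harm}.

Now fix $l$. Let $x_j$ and $y_j$ be the norms of the components of $F$ and $\cL_vF$ in $|t|^{2j}\cH_l$, with $x_{-1}=0$. By (II) and $d|1-v|\leq\sqrt d$,
$$
\beta_{l,j}\,x_{j+1}\leq y_j+(2l+4j+\sqrt d)\,x_j+\beta_{l,j-1}\,x_{j-1}.
$$
The number $\beta_{l,j}$ is at least each of $\sqrt d$, $2j$, $2\sqrt{l(j+1)}$ and $\beta_{l,j-1}$. Hence
$$
x_{j+1}\leq\big(3+\sqrt{l/(j+1)}\big)x_j+x_{j-1}+y_j/\sqrt d .
$$
By induction, $x_q\leq p_q\big(x_0+d^{-1/2}\sum_{j<q}y_j\big)$, where
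$$
p_q=\prod_{j=1}^q\big(4+\sqrt{l/j}\big)\leq\prod_{j=1}^q\sqrt{17(1+l/j)}=17^{q/2}\binom{l+q}{q}^{1/2}\leq3^{l+2q}.
$$
We take the Euclidean norm over the pairs $(l,q)$ with $l+2q=k$, and Minkowski's inequality gives \eqref{eq:apriori}. The last claim follows from \eqref{eq:harm} and $\pi_l\geq d^l$. \qed

\subsection{Proof of Lemma \ref{lem:chi}}

Let $\gamma$ be the standard Gaussian measure on $\R^d$, and write $F=\sum c_\alpha t^\alpha$. For $0\leq s\leq1/(2\Lambda)$, let $\ell_s=\sum s^{|\alpha|}c_\alpha\mathrm{He}_\alpha$, where $|\alpha|$ is the total degree. Then $\int\ell_s^2\,d\gamma=\sum s^{2k}\|F_k\|^2\leq4/3$. The measure $\ell_s\gamma$ has Laplace transform $e^{|t|^2/2}F(st)$, so it is the distribution of $sX+\sqrt{1-s^2}\,\xi$. In particular $\ell_s>0$.

Let $\rho=(1+\tau^2)^{-1/2}$. The map $y\mapsto\rho y$ sends $P$ to $\ell_\rho\gamma$. By the same argument, it sends $P'$ to $(\ell_\rho+h)\gamma$, where the component of $h$ in the $k$-th Gaussian chaos has $L^2$ norm $\rho^k\|G_k-F_k\|$. By the Cauchy--Schwarz inequality and (III),
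$$
\chi^2(P',P)=\int\frac{h^2}{\ell_\rho}\,d\gamma\leq\|h\|_4^2\,\|1/\ell_\rho\|_2,\qquad\|h\|_4\leq\sum_k(\sqrt3\rho)^k\|G_k-F_k\| .
$$
Let $s=\sqrt6\rho$, which is at most $1/(2\Lambda)$. Then $\ell_\rho=T_{1/\sqrt6}\,\ell_s$, and (IV) with exponents $-2$ and $1/2$ gives
$$
\|1/\ell_\rho\|_2\leq\Big(\int\sqrt{\ell_s}\,d\gamma\Big)^{-2}\leq\int\ell_s^2\,d\gamma\leq\frac43 .
$$
The middle step is H\"older's inequality $1=\int\ell_s\leq(\int\sqrt{\ell_s})^{2/3}(\int\ell_s^2)^{1/3}$. \qed

\subsection{Proof of Proposition \ref{prop:seven}}\label{sec:seven}

\emph{The first circle.} Take $f=1+\alpha_1\cos\theta+\alpha_3\cos3\theta+\alpha_5\cos5\theta$ with $\alpha$ small, and write $K=K_{1,f}=\sum k_{ij}x^iy^j$. This series is even in $y$. At $\alpha=0$ the coefficients of odd total degree vanish, and \eqref{eq:K0} gives
$$
k_{20}=k_{02}=\tfrac12,\qquad k_{22}=-\tfrac18,\qquad k_{42}=k_{24}=\tfrac1{24}.
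$$
The derivative of $K$ in $\alpha_l$ at $\alpha=0$ starts in degree $l$, with a nonzero multiple of $\mathrm{Re}(x+iy)^l$. So $p=k_{10}$, $k_{12}$ and $k_{14}$ are local coordinates on this family. The coefficient of $xy^2$ in \eqref{eq:ric} gives $6k_{32}+12k_{14}+4k_{22}p+(4k_{20}+8k_{02})k_{12}=0$, that is
\begin{equation}\label{eq:k32}
k_{32}=p/12-k_{12}-2k_{14}+O(|\alpha|^2).
\end{equation}

\medskip\noindent\emph{The perturbation.} Let $g=g_1(x)+g_2(y)$, with $g_1(0)=g_2(0)=0$ and
$$
g_1'=\sum_{i=0}^6\mu_ix^i,\qquad g_2'=\nu_1y+\nu_3y^3+\nu_5y^5,\qquad\mu_1=1,\qquad\nu_1=\lambda-1 .
$$
The series $K'=K+\delta g$ satisfies $\Delta K'+|\nabla K'|^2=2+\delta\mathcal E$, where
$$
\mathcal E=\Delta g+2\nabla K\cdot\nabla g+\delta|\nabla g|^2 .
$$
We want $\mathcal E$ to have no term of degree $1$ to $5$. It is even in $y$. Cancelling the coefficients of $x,\ldots,x^5$, $y^2$ and $y^4$ determines successively $\mu_2,\ldots,\mu_6$, $\nu_3$ and $\nu_5$ as smooth functions of $(\mu_0,\lambda,k_{12},k_{14},p,\delta)$. At the origin of these six variables, $\mu_3=-2/3$ and $\nu_3=2/3$. To first order, $\mu_2=-p-\mu_0$.

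It remains to cancel the coefficients of $xy^2$, $x^2y^2$, $x^3y^2$ and $xy^4$. Only $\nabla K\cdot\nabla g$ contributes to them, and the equations are
\begin{align}
2k_{22}\mu_0+k_{12}(1+2\nu_1)&=0,\nonumber\\
2k_{22}\lambda+3k_{32}\mu_0+k_{12}\mu_2&=0,\label{eq:second}\\
4k_{42}\mu_0+k_{32}(3+2\nu_1)+2k_{22}\mu_2+k_{12}\mu_3&=0,\nonumber\\
2k_{24}\mu_0+k_{14}(1+4\nu_1)+2k_{12}\nu_3&=0.\nonumber
\end{align}
They hold at the origin. By \eqref{eq:k32}, their linearizations there are
$$
-\tfrac14\mu_0-k_{12}=0,\quad-\tfrac14\lambda=0,\quad\tfrac5{12}\mu_0-\tfrac53k_{12}-2k_{14}+\tfrac13p=0,\quad\tfrac1{12}\mu_0+\tfrac43k_{12}-3k_{14}=0 .
$$
This linear system has the unique solution $(\mu_0,\lambda,k_{12},k_{14})=(-p/3,\,0,\,p/12,\,p/36)$. By the implicit function theorem, the four equations have a solution that depends smoothly on $(p,\delta)$ near $(0,0)$ and has these first-order terms. To first order, we also get $k_{32}=-p/18$ and $\mu_2=-2p/3$.

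\medskip\noindent\emph{The radius changes.} At $\delta=0$, equation \eqref{eq:second} reads $2k_{22}\lambda+p^2/18-p^2/18=O(p^3)$, so $\lambda=O(p^3)$. The constant term of $\mathcal E$ is $\mathcal E_0=\lambda+2p\mu_0+\delta\mu_0^2$. Hence
$$
\mathcal E_0(p,0)=-\tfrac23p^2+O(p^3).
$$
Fix a small $p>0$, and then $\delta_0$ such that $|\mathcal E_0(p,\delta)|\geq p^2/2$ for $0\leq\delta\leq\delta_0$. Set $v'=1+\delta\mathcal E_0/2$ and $c_0=p^2/4$.

\medskip\noindent\emph{The second circle.} Let $G=\exp(K'-|t|^2/2)$. By construction, $\cL_{v'}G$ has no term of degree at most $5$. Define $f'=\sum_{l=0}^7\pi_l(2v')^{-l/2}\Pi G_l$. By \eqref{eq:harm}, and by \eqref{eq:apriori} applied to $G-F_{v',f'}$, the series $G$ and $F_{v',f'}$ agree up to degree $7$. So do $K'$ and $K_{v',f'}$.

The trigonometric polynomial $f'$ is a smooth function of $v'$ and of finitely many coefficients of $K'$, and this function equals $f$ at $(1,K)$. Thus $\|f'-f\|_\infty\leq A\delta$. Both $f$ and $f'$ have degree at most $7$ and tend to $1$ as $(p,\delta)\to0$, so they belong to $\cS(\eta)$ if $p$ and $\delta_0$ are small enough. The upper bounds in the proposition are numerical because $(p,\delta)$ stays in a fixed compact neighborhood of the origin. \qed

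\subsection{Proof of Lemma \ref{lem:eq}}

Let $\kappa^{(p)}$ be the tensor of cumulants of order $p$ of $X$, and $\kappa_0^{(p)}$ its value for $f=1$. Let $\tr$ denote the contraction of two indices. We first show that
\begin{equation}\label{eq:cum}
|\kappa^{(p)}-\kappa_0^{(p)}|\leq A\eta\quad(1\leq p\leq5),\qquad|\tr\kappa^{(p)}-\tr\kappa_0^{(p)}|\leq A\eta\quad(3\leq p\leq5).
\end{equation}
By scaling, take $v=1$. Lemma \ref{lem:series} gives $F_{1,f}-F^0=F_{1,f-1}=\cO(\eta)$. Let $L=\log F_{1,f}$ and $L^0=\log F^0$. Each $L_p$ is a fixed polynomial in the homogeneous parts of $F_{1,f}$. By (I), $\|L_p\|+\|L^0_p\|\leq A$ and $\|L_p-L_p^0\|\leq A\eta$ for $p\leq5$. Since $\kappa^{(p)}-\kappa_0^{(p)}=\nabla^p(L_p-L_p^0)$, the first bound follows.

Both $L$ and $L^0$ satisfy
$$
\Delta L=-|\nabla L|^2-2\,t\cdot\nabla L-|t|^2 .
$$
For homogeneous $P,Q$ of degree at most $5$, (I) gives $\|\nabla P\cdot\nabla Q\|\leq A\sum_j\|\partial_jP\|\|\partial_jQ\|\leq A\|P\|\|Q\|$. Subtracting the two equations, we get $\|\Delta(L_p-L_p^0)\|\leq A\eta$, which is the second bound.

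For $f=1$, the odd cumulants vanish, $\Sigma=vI$, and $\kappa_{ijkk}=-\frac{2v^2}{d+2}1_{i=j}$ when $k\neq j$. A sum over $k\neq j$ is a contraction minus the term $k=j$. So by \eqref{eq:cum}, each of the arrays
\begin{equation}\label{eq:arrays}
\Big(\sum_{k:k\neq j}\kappa_{jkk}\Big)_j,\quad\Big(\sum_{k:k\neq j}\kappa_{jjkk}\Big)_j,\quad\Big(\sum_{k:k\neq j}\kappa_{ijkk}\Big)_{i,j},\quad\Big(\sum_{k:k\neq j}\kappa_{ijjkk}\Big)_{i,j}
\end{equation}
is within $A\eta$ of its value for $f=1$. The bounds on $m$, $\Sigma$ and $S$ follow.

Let $K$ and $h_i$ be the cumulant series of $X$ and $\varepsilon_i$, and let $V=|Y-C|^2=R^2+2X\cdot\varepsilon+|\varepsilon|^2$. The joint cumulants of $V$ with coordinates of $Y$ are the derivatives at $0$ of the following formal series, which we only use up to degree $4$:
$$
\frac{\E[Ve^{t\cdot Y}]}{\E e^{t\cdot Y}}=R^2+2\sum_i\partial_iK(t)\,h_i'(t_i)+\sum_i\big(h_i''(t_i)+h_i'(t_i)^2\big).
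$$
Here $h_i'(s)=a_i^\star s+b_i^\star s^2/2+\cdots$. Applying $\partial_j$, $\partial_j\partial_k^2$ and $\partial_j^2\partial_k^2$ with $k\neq j$ gives $\Gamma^0(C,a^\star)=b^\star$ and $\Gamma(C,a^\star,b^\star)=0$.

Now $|Y-z|^2-V+2\dot z\cdot Y$ is constant, and $Y$ has covariance $\Sigma+\mathrm{diag}(a^\star)$. Multilinearity of cumulants gives \eqref{eq:G0} and
\begin{align*}
\Gamma^1_j&=-2\sum_{k:k\neq j}\Big\{\sum_i\dot z_i\kappa_{ijkk}+(\dot a_j+2\dot a_k)\kappa_{jkk}+\dot b_k\kappa_{jk}\Big\},\\
\Gamma^2_j&=-2\sum_{k:k\neq j}\Big\{\sum_i\dot z_i\kappa_{ijjkk}+2(\dot a_j+\dot a_k)\kappa_{jjkk}+\dot b_j\kappa_{jkk}+\dot b_k\kappa_{jjk}\Big\}.
\end{align*}
For $f=1$, this linear map is $v^2J(\dot z,\dot a)$. In general, its matrix is a sum of a bounded number of blocks, each given by one of the arrays \eqref{eq:arrays} or by a subarray of some $\kappa^{(p)}$. This proves \eqref{eq:G}. \qed

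\subsection{Proof of Lemma \ref{lem:var}}

By translation, take $C=0$. Let $Y'=X'+\varepsilon'$ be an independent copy of $Y$. We claim that for $u\in\R^d$,
\begin{equation}\label{eq:mom}
\|u\cdot Y\|_{12}\leq A\tau|u|,\qquad\Big\|\sum_ju_j(Y_j^2-v-a_j^\star)\Big\|_6+\Big\|\sum_ju_jY_jY_j'\Big\|_6\leq A\tau^2|u| .
\end{equation}
Let $X^0$ be uniform on the sphere of radius $R$. For a polynomial $P$ of degree at most $2$, the Cauchy--Schwarz inequality and (III) give
$$
\|P(X)\|_{12}\leq\|f\|_2^{1/12}\|P(X^0)\|_{24}\leq A\|P(X^0)\|_2 .
$$
We have $\E(u\cdot X^0)^2=v|u|^2$ and $\Var\sum_ju_j(X_j^0)^2\leq2v^2|u|^2$. This bounds $u\cdot X$ and $\sum u_j(X_j^2-v)$. Conditioning on $X'$ gives $\|\sum u_jX_jX_j'\|_6\leq A\|\sum u_j^2X_j'^2\|_3^{1/2}\leq A|u|$. Every other sum obtained by expanding \eqref{eq:mom} contains a noise factor and is a sum of martingale differences in $j$. So (VI) completes the proof of \eqref{eq:mom}.

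With the notation of (V), let $Z_j=[Y_j]$. Since $\sum_l\zeta^l=0$, and $\sum_l\zeta^{2l}=0$ when $q\geq3$, constants may be subtracted inside the brackets and from the squares in $Z_j^2$. Thus \eqref{eq:mom} gives
$$
\Big\|\sum_ju_jZ_j^i\Big\|_6\leq A\tau^i|u|,\qquad\big\|[\,|Y-z|^2]\big\|_6\leq A(\sqrt d\,\tau^2+\tau|\dot z|),
$$
for $i=1$, and also for $i=2$ when $q\geq3$. For such exponents $i,i'$, subtracting the diagonal from a product of two sums gives
\begin{equation}\label{eq:off}
\Big\|\sum_{j\neq k}u_ju'_kZ_j^iZ_k^{i'}\Big\|_3\leq A\tau^{i+i'}|u||u'|+\sum_j|u_ju_j'|\,\|Z_j\|_{12}^{i+i'}\leq A\tau^{i+i'}|u||u'| .
\end{equation}
Taking $u=u'=\mathbf 1$ and $i=i'=2$ bounds $\Var\widehat S$. The bounds for $\overline Y$ and $\widehat s$ follow directly from \eqref{eq:mom}.

Let now $|u|=1$. On one block, the estimator of $u\cdot\Gamma^2$ is a fixed linear combination of the real parts of
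$$
[\,|Y-z|^2]\sum_{j\neq k}u_jZ_j^2Z_k^2,\qquad\sum_{j\neq k}u_j(a_j+a_k)Z_j^2Z_k^2,\qquad\sum_{j\neq k}u_j(b_jZ_jZ_k^2+b_kZ_j^2Z_k),
$$
with $q=5,4,3$ respectively. By \eqref{eq:off} and H\"older's inequality, its $L^2$ norm is at most
$$
A\sqrt d\,\big(\sqrt d\,\tau^6+\tau^5|\dot z|+\tau^4|a|+\tau^3|b|\big).
$$
The terms of $u\cdot\Gamma^1$ have the same form with one factor $Z$ fewer, so they obey the same bound. For $u\cdot\Gamma^0$, the random terms are $[\,|Y-z|^2]\,u\cdot Z$ and $(u\circ a)\cdot Y$, which obey it too. We conclude by averaging over blocks and using $|a^\star|\leq A\sqrt d\,\tau^2$ and $|b^\star|\leq A\sqrt d\,\tau^3$. \qed

\subsection{Proof of Proposition \ref{prop:known}}

The first claim is \eqref{eq:unif} together with Theorem \ref{th:up}(1) for $\eta=0$.

For the second, $a^\star$ and $b^\star$ are known. Let $y=Y-\E Y$, with covariance $\Sigma_Y$, so that $\Sigma=\Sigma_Y-\mathrm{diag}(a^\star)$. By Lemma \ref{lem:eq}, the eigenvalues of $\Sigma$ are at least $1/8$ when $\eta_0$ is small. Equation \eqref{eq:G0} at $(z,a)=(\E Y,a^\star)$ gives
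$$
m=-\tfrac12\Sigma^{-1}\big(\E[|y|^2y]-b^\star\big),\qquad\text{and}\qquad dv=\tr\Sigma+|m|^2 .
$$
So $v$ is a smooth function of the moments of $Y$ up to order three. Let $\widehat v$ be the plug-in estimator, projected on $[1/4,4]$ and set to $1$ if the empirical version of $\Sigma$ is singular. With $u=\Sigma^{-1}m$, the influence function of $dv$ is, up to an additive constant,
$$
|y|^2-2(u\cdot y)(m\cdot y)-(|y|^2-\tr\Sigma_Y)\,u\cdot y+2\,u^\top\Sigma_Yy .
$$
Since $|u|+|m|\leq A$, its variance is at most $Ad\tau^6$ by \eqref{eq:mom}.

The estimator is translation invariant, so we may take $C=0$. For fixed $d$ and $\tau$, the errors of the empirical moments then have fourth moments $O(n^{-2})$, uniformly over the model. The function has uniformly bounded second derivatives near the true moments, and $\widehat v$ is bounded. Taylor's formula gives $n\,\E(\widehat v-v)^2\leq A\tau^6/d+o(1)$ uniformly. \qed

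\section{Results on polynomials and moments}\label{sec:facts}

The inner product of the Fischer norm is $\langle P,Q\rangle=P(\partial)Q(0)$. For it, $\partial_j$ is the adjoint of multiplication by $t_j$.

\begin{enumerate}
\item[(I)] For homogeneous $P,Q$ of degrees $k,l$,
$$
|\nabla^kP|^2=k!\,\|P\|^2,\qquad\sum_j\|\partial_jP\|^2=k\|P\|^2,\qquad\|PQ\|^2\leq\binom{k+l}{k}\|P\|^2\|Q\|^2 .
$$
The identities are checked on monomials. The inequality holds because $\nabla^{k+l}(PQ)$ is $\binom{k+l}k$ times the symmetrization of $\nabla^kP\otimes\nabla^lQ$.

\item[(II)] See \cite[Chapter 5]{ABR}. The spaces $|t|^{2j}\cH_l$ are mutually orthogonal and span the polynomials. For $H\in\cH_l$,
$$
\|H\|^2=\pi_l\int H^2d\omega,\qquad\Delta(|t|^{2j+2}H)=\beta_{l,j}^2|t|^{2j}H,\qquad\beta_{l,j}^2=(2j+2)(d+2l+2j).
$$
By adjunction, multiplication by $|t|^2$ on $|t|^{2j}\cH_l$, and $\Delta$ on $|t|^{2j+2}\cH_l$, both multiply norms by $\beta_{l,j}$.

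\item[(III)] Hypercontractivity \cite[Chapter 5]{Ja}. An element $H$ of the $k$-th Gaussian chaos satisfies $\|H\|_p\leq(p-1)^{k/2}\|H\|_2$ for $p\geq2$. This applies to $H\in\cH_k$. Since $H(\xi)=|\xi|^kH(\xi/|\xi|)$ has independent factors, the inequality then also holds in $L^p(\omega)$. Summing over degrees, a polynomial $Q$ of degree at most $N$ satisfies, on the sphere,
$$
\|Q\|_p\leq(p-1)^{(N+1)/2}\|Q\|_2\quad(p\geq3),\qquad\|Q\|_2\leq3^{N+1}\|Q\|_1 .
$$
The second bound follows from the first and from $\|Q\|_2^3\leq\|Q\|_1\|Q\|_4^2$.

\item[(IV)] Reverse hypercontractivity \cite{Bo,MOS}. Let $T_sg(y)=\E g(sy+\sqrt{1-s^2}\,\xi)$, so that $T_s$ multiplies the $k$-th chaos by $s^k$. If $g>0$, if $q<p<1$ are nonzero, and if $s\geq0$ and $s^2\leq(1-p)/(1-q)$, then $(\int(T_sg)^qd\gamma)^{1/q}\geq(\int g^pd\gamma)^{1/p}$.

\item[(V)] Good's formula \cite{Good}. Let $q\geq2$, $\zeta=e^{2\pi i/q}$, and let $V_1,\ldots,V_q\in L^q$ be functions of $Y$. Set $[V]=\sum_{l=1}^q\zeta^lV(Y^{(l)})$. Then $q^{-1}\mathrm{Re}([V_1]\cdots[V_q])$ is an unbiased estimator of $\kappa(V_1,\ldots,V_q)$. Indeed, a cumulant of order $k\leq q$ of the brackets carries the factor $\sum_l\zeta^{lk}=q\,1_{k=q}$.

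\item[(VI)] Burkholder's inequality \cite{Bu}, combined with Minkowski's. For martingale differences $D_j$ and $2\leq p\leq12$, $\|\sum_jD_j\|_p^2\leq A\sum_j\|D_j\|_p^2$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ABR} S. Axler, P. Bourdon and W. Ramey. \emph{Harmonic Function Theory}, second edition. Springer, 2001.
\bibitem{Bo} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{Bu} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{CG} J. Capitao-Miniconi and \'E. Gassiat. Deconvolution of spherical data corrupted with unknown noise. \emph{Electron. J. Stat.} 17, 2023. Numbering refers to arXiv:2203.00654.
\bibitem{CGL1} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy. Support and distribution inference from noisy data. arXiv preprint, 2023.
\bibitem{CGL2} J. Capitao-Miniconi, \'E. Gassiat and L. Leh\'ericy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.
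\bibitem{GLL} \'E. Gassiat, S. Le Corff and L. Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 2022. Erratum: hal-04928354, 2025.
\bibitem{Ge} R. C. Geary. Inherent relations between random variables. \emph{Proc. Roy. Irish Acad. Sect. A} 47, 1942.
\bibitem{Go} A. Goldenshluger. Density deconvolution in the circular structural model. \emph{J. Multivariate Anal.} 81, 2002.
\bibitem{Good} I. J. Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78, 1975.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LK} P. Lo and Y. Khoo. Method of moments for estimation of noisy curves. arXiv:2410.23220, 2024.
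\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{PWBRS} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multireference alignment. \emph{SIAM J. Math. Data Sci.} 1, 2019.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020. Numbering refers to arXiv:1807.07237.
\end{thebibliography}

\end{document}
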